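# Precision–Time Limits of Open-Loop Control of Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controls computed from a network model can miss their target by orders of magnitude when the edge weights are slightly wrong. This fragility is a main motivation for data-driven control, but it has been unclear whether better inputs or more time could remove it. We determine the smallest final error that any open-loop input, of any energy, can guarantee in a large random linear network, for a typical target state of unit norm. Consider a directed network with $n$ nodes, $m$ control nodes, and i.i.d. centered subgaussian weights, each known up to an error $\delta$. If $n^{\varepsilon}\le\ln(1/\delta)=o(n/m)$ for a fixed $\varepsilon>0$, the smallest error after $T\ge n$ steps is
$$\Big(1-\sqrt{\tfrac{\ln(1/\delta)}{2n}}\,\ln\tfrac Tn\Big)_+ +o(1),$$
and random weight errors are as harmful as worst-case ones. For fixed $m$, a model with polynomially small errors thus guarantees nothing before the horizon $\exp(n^{1/2-o(1)})$. The lower bound on the horizon extends, at the level of exponents, to dense directed Erdős–Rényi graphs. We also compute the limiting error for undirected Gaussian networks with fixed $m$ and $e^{-o(n)}\le\delta\le n^{-4}$. It vanishes precisely when the horizon reaches $2n/m$.

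## I. Introduction

The weights of a large network are never known exactly. They are estimated from measurements, and they may change between the time of measurement and the time of intervention. A theory of network control should therefore say how accurately a network must be known in order to be steered.

Most existing results concern other resources, such as the number of control nodes [2] and the control energy [3]. Sun and Motter showed that ill-conditioning of the Gramian makes minimum-energy control fail numerically [4]. Baggio, Bassett and Pasqualetti observed in simulations that small weight errors make minimum-energy inputs miss their target, increasingly so in larger networks [1, Fig. 1]. This led them to compute controls directly from experiments. These observations concern one particular input, which is not designed to be robust. They leave open whether the fragility belongs to that input or to the network.

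The closest earlier work is on ensemble control, where one input steers a family of systems. Klickstein and Sorrentino studied the trade-off between accuracy and energy for samples of uncertain networks [5]. For linear families with one parameter, polynomial approximation gives controllability criteria and input constructions [6,7]. With several parameters there are general obstructions to arbitrarily accurate steering [8]. To our knowledge, the best error attainable in a large network with a given precision and horizon has not been determined.

In this paper we determine it for directed and undirected random networks. In the directed case the fragility is intrinsic. With a fixed number of control nodes and $T=n^{1+\beta}$ steps, the critical precision is $\ln(1/\delta)\sim 2n/(\beta\ln n)^2$, so each weight must be known to a nearly linear number of digits. In the undirected Gaussian case the fragility can be removed: $O(\ln n)$ digits and $2n/m$ steps suffice.

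The directed law comes from a shielding effect in the spectrum, and our proofs borrow several ideas. Shielding by many small obstacles is classical in homogenization [9,10] and in the theory of the Faraday cage [11]. We construct inputs using singular weights in Hörmander's estimate, following Berndtsson and Ortega Cerdà [12]. Approximation on tiny intervals around eigenvalues appears in the analysis of the Lanczos method [13,14]. The undirected threshold is a density condition in the spirit of Landau [15].

## II. Results

### A. Network dynamics and robust point-to-point control

We consider the dynamics
$$x(t+1)=(A+\Delta)x(t)+Bu(t),\qquad x(0)=0. \tag{1}$$
The model $A\in\mathbb R^{n\times n}$ is known, and $B=[e_1\cdots e_m]$ selects the control nodes. The error $\Delta$ is an unknown element of the cube $\mathcal D=\{\Delta\in\mathbb R^{n\times n}:|\Delta_{ij}|\le\delta\}$. We write $\mathbb P_\Delta$ for the uniform distribution on $\mathcal D$.

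Let $x_T(A',u)$ be the state at time $T$ of the network $A'$ under the input $u$. The target $y_{\rm f}$ is uniform on the unit sphere and independent of $A$. Define
$$e(u,\Delta)=\|x_T(A+\Delta,u)-y_{\rm f}\|,\qquad \mathcal E=\inf_u\max_{\Delta\in\mathcal D}e(u,\Delta).$$
The input may depend on $A$ and $y_{\rm f}$, and its energy is unrestricted. The zero input has error $1$. Hence $\mathcal E\to1$ means that no input can guarantee an improvement over doing nothing.

We identify an input with the vector polynomial $q(z)=\sum_{k<T}q_kz^k$, where $q_k=u(T-1-k)$. If $A'$ is diagonalizable, with eigenvalues $\lambda_j'$ and spectral projectors $P_j'$, then
$$x_T(A',q)=\sum_{k<T}A'^kBq_k=\sum_jP_j'Bq(\lambda_j'). \tag{2}$$
Replacing $(A,\delta)$ by $(cA+dI,|c|\delta)$, with $c\neq0$, does not change $\mathcal E$. Stability of the network therefore plays no role.

All limits are for $n\to\infty$. "With high probability" means with probability tending to one over $(A,y_{\rm f})$.

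### B. Directed networks

#### 1. The precision–time law

Set
$$b=\ln(1/\delta),\qquad \kappa=\sqrt{2n/b}.$$

**Theorem 1.** *Let the entries of $\sqrt nA$ be independent copies of a fixed real subgaussian variable with mean zero and variance one. Assume that $b\ge n^\varepsilon$ for a fixed $\varepsilon>0$, that $mb=o(n)$, and that*
$$\min\{1,\ \kappa^{-1}\ln^+(T/n)\}\to s.$$
*For every $\eta>0$ there is $c>0$ such that the following hold with high probability.*

*(a) Some input, acting on a single control node, satisfies $e(u,\Delta)\le1-s+\eta$ for all $\Delta\in\mathcal D$.*

*(b) Every input satisfies $\mathbb P_\Delta\{e(u,\Delta)<1-s-\eta\}\le2/n$.*

*(c) Every input with $e(u,0)<1-s-\eta$ satisfies $\mathbb P_\Delta\{e(u,\Delta)\le e^{cn/m}\}\le1/n$.*

*In particular, $\mathcal E\to1-s$ in probability.*

The error vanishes when $T$ reaches $n\,e^{(1+o(1))\kappa}$. Additional control nodes do not change the limit as long as $mb=o(n)$. Part (c) gives a rigorous counterpart of the observation in [1]. When $s<1$, every input that steers the model exactly has an error exponential in $n/m$ on almost all nearby networks.

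Since $\mathcal E$ is nondecreasing in $\delta$, the theorem also applies to coarser models. If $\delta\ge e^{-n^\varepsilon}$, $m\le n^{1-2\varepsilon}$ and $T\le\exp(n^{1/2-\varepsilon})$, then $\mathcal E\to1$.

#### 2. Origin of the law

The proof follows an electrostatic picture. Weight errors move each eigenvalue over a set of size roughly $\delta$. By (2), a robust $q$ cannot be very large on these $n$ sets. They act as grounded wires for the potential $\ln\|q\|$, whose total charge is less than $T$.

The wires fill the unit disk with density $n/\pi$, and each has capacitance about $2\pi/b$. The averaged potential therefore obeys $\nabla^2\Phi=\kappa^2\Phi$ and decays at rate $\kappa$ inside the disk. Only the modes within distance $s$ of the unit circle can be assigned freely. The remaining fraction $(1-s)^2$ of the modes accounts for the error $1-s$.

#### 3. Erdős–Rényi networks

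The obstruction persists for unweighted graphs.

**Theorem 2.** *Let $\sqrt{np(1-p)}\,A$ be the adjacency matrix of a directed Erdős–Rényi graph, with loops allowed and fixed edge probability $p\in(0,1)$. Fix $\alpha,\beta>0$ with $\alpha+2\beta<1$. Let $\delta=e^{-n^\alpha}$, $T\le e^{n^\beta}$ and $m\le n^{2\beta}$. For every $\eta>0$, with high probability,*
$$\sup_u\mathbb P_\Delta\{e(u,\Delta)<1-\eta\}=O(1/n).$$
*In particular, $\mathcal E\to1$ in probability.*

The line $\alpha+2\beta=1$ is the critical line of Theorem 1.

### C. Undirected networks

A real spectrum has no interior to shield, and the outcome is different.

**Theorem 3.** *Let $A=(G+G^{\mathsf T})/\sqrt{8n}$, where $G$ has independent standard Gaussian entries. Let $m$ be fixed, $mT/n\to\tau\in(0,\infty)$, $\delta\le n^{-4}$ and $\ln(1/\delta)=o(n)$. Then, in probability,*
$$\mathcal E^2\to F(\tau):=\frac1\pi\int_0^\pi(2\sin^2\theta-\tau)_+\,d\theta .$$
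*The same limit holds if $\Delta$ is required to be symmetric.*

We have $F(\tau)=0$ exactly when $\tau\ge2$. At $T\sim n/m$, the shortest horizon allowed by the rank condition, the limiting error is $1/\sqrt\pi$.

### D. Consequences for data-driven control

Take a directed network as in Theorem 1, with fixed $m$ and a polynomial horizon $T\ge n$. A model with $n^{1-\varepsilon}$ correct digits per weight is then of no use. In contrast, the formulas of [1] reach the target exactly from $n$ generic noiseless experiments on the true network, which is controllable for almost every $\Delta$.

Theorem 1 also limits data-driven control, because parts (b) and (c) cover all inputs. Suppose that the experiments are performed on $A$ and that the network then drifts to $A+\Delta$. The same bounds hold regardless of the number and quality of the experiments.

## III. Discussion

Model precision is a resource for network control that is distinct from energy. In directed random networks it can be exchanged for time, but only at the rate $\ln(1/\delta)\ln^2(T/n)\sim2n$. In undirected Gaussian networks, doubling the shortest horizon is enough to tolerate polynomially small errors.

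The study has several limitations. First, it concerns open-loop steering of the whole state to a typical target. It does not address feedback, noisy experiments, or the control of a few outputs. Second, the networks are dense, and errors may affect every entry of $A$, including absent edges. Third, the inputs we construct may have very large energy. Finally, for unweighted Erdős–Rényi graphs we prove only a lower bound, and for $\ln(1/\delta)=n^{o(1)}$ we do not determine the exact critical horizon of directed networks.

## IV. Methods

The constants $C,c>0$ may change from line to line and may depend on the fixed parameters. We use the following published results.

### A. Random matrices

Let $X$ be distributed as $A$ in Theorem 1, so that $\|X\|\le3$ with high probability. Fix a smooth radial probability density $\chi$ on $\mathbb C$ that is positive exactly on the open unit disk $\mathbb D$. For fixed $a\in(0,1/2)$, let $h=n^{a-1/2}$ and $\chi_h(z)=h^{-2}\chi(z/h)$.

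**(R1)** With high probability, $X$ has spectral radius $1+o(1)$, and its eigenvalues $\zeta_j$ satisfy
$$\sum_j\chi_h(z-\zeta_j)=\frac n\pi(\chi_h*1_{\mathbb D})(z)+o(n)\quad\text{uniformly for }|z|\le2. \tag{3}$$
See [16, Theorems 2.1 and 2.3, Remark 2.5]. Uniformity follows from a union bound over a grid of mesh $n^{-3}$.

Property (3) has two consequences. Every disk of radius $2h$ centered in $|z|\le3/2$ contains $O(n^{2a})$ of the points. Also, $(r^2+o(1))n$ of the points lie in $|z|\le r$, for $r\le1$.

**(R2)** With high probability, the eigenvalues of $X$ are at mutual distance at least $\gamma:=n^{-9}$ [17, Theorem 1.9].

**(R3)** There is a constant $K$ such that $\mathbb P\{\|(z-M_0-X)^{-1}\|>n^K\}=O(n^{-22})$ for all $|z|\le3$ and all deterministic $M_0$ with $\|M_0\|\le n$ [18, Theorem 2.1]. Hence, for a given $M_0$, with high probability the set of $|z|\le3$ where this norm exceeds $n^K$ has area at most $n^{-21}$.

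**(R4)** For each fixed $\epsilon>0$ there is $c>0$ such that, with high probability, every unit eigenvector of $X^{\mathsf T}$ has norm at least $c$ on every set of at least $\epsilon n$ coordinates [19].

**(R5)** Let $A$ be deterministic with $\|A\|\le n$, and let $\delta\le n^{-2}$. With $\mathbb P_\Delta$-probability $1-O(1/n)$, the matrix $A+\Delta$ is diagonalizable and its spectral projectors have norm at most $(n/\delta)^C$ [20, Theorem 1.7].

**(R6)** In Theorem 3, $\|A\|\to1$ and the eigenvalues follow the semicircle law $\mu_{\rm sc}$ on $[-1,1]$. Let $\lambda_j$ be the ordered eigenvalues, $\bar\lambda_j$ the $j/n$-quantile of $\mu_{\rm sc}$, and $L=(\ln n)^{2/3}$. Call $j$ *regular* if
$$|\lambda_j-\bar\lambda_j|\le L/n\quad\text{and}\quad\min_{k\ne j}|\lambda_j-\lambda_k|\ge1/(n\ln n).$$
Bulk eigenvalues have Gaussian fluctuations of order $\sqrt{\ln n}/n$ [21]. Each gap is smaller than $1/(n\ln n)$ with probability $o(1)$, uniformly in its index [22]. By Markov's inequality, with high probability all but $o(n)$ indices are regular.

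### B. Analytic tools

**(A1)** Let $W\not\equiv-\infty$ be subharmonic on $\mathbb C$, and let $\int|f|^2e^{-2W}<\infty$. Then $\bar\partial g=f$ has a solution satisfying [23, Theorem 4.4.2]
$$\int|g|^2e^{-2W}(1+|z|^2)^{-2}\le\int|f|^2e^{-2W}.$$

**(A2)** Let $E$ be a finite union of compact real intervals, and let $g_E$ be its Green function with pole at infinity. Every polynomial $q$ of degree at most $T$ satisfies $\|q(z)\|\le e^{Tg_E(z)}\max_E\|q\|$. This is the Bernstein–Walsh inequality [24].

**(A3)** If $V\subset\mathbb R^n$ is a fixed subspace of codimension $k$, then $|\operatorname{dist}(y_{\rm f},V)-\sqrt{k/n}|\le\eta$ except with probability $Ce^{-c\eta^2n}$. This is concentration of measure on the sphere.

## Supplement

### 1. Spectral properties of the model

For Theorem 1 we take $a=\varepsilon/4$. Then
$$\kappa\to\infty,\qquad \kappa h\to0,\qquad n^{2a}\ln n=o(b).$$
Let $\lambda_j$ and $P_j$ be the eigenvalues and spectral projectors of $A$. Let $w_j$ be unit vectors with $w_j^{\mathsf T}A=\lambda_jw_j^{\mathsf T}$. Put $\rho=4n^{K+2}\delta$.

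**Lemma 1.** *In the setting of Theorem 1, with high probability:*

*(i) $\|P_j\|\le2n^K$ for all $j$.*

*(ii) $|w_j^{\mathsf T}e_1|\ge1/n$ for all but $o(n)$ indices $j$.*

*(iii) Every $A'\in A+\mathcal D$ has exactly one eigenvalue $\lambda_j'$ in each disk $|z-\lambda_j|<\rho$, and $\|P'_j-P_j\|\le n^C\delta$.*

*Proof.* (i) By (R2), the function $\ln\|(z-\lambda_j)(z-A)^{-1}\|$ is subharmonic on $|z-\lambda_j|\le\gamma/2$. It equals $\ln\|P_j\|$ at the center. By (R3), it is at most $K\ln n$ outside a set of area $n^{-21}$. It is at most $Cn\ln n$ on the whole disk, because
$$\|(z-A)^{-1}\|\le\|z-A\|^{n-1}/|\det(z-A)|.$$
The mean value inequality gives $\ln\|P_j\|\le K\ln n+o(1)$.

(ii) On the event in (R4), each $w_j$ has fewer than $\epsilon n$ coordinates of modulus below $1/n$. The law of $A$ and the events in (R2) and (R4) are invariant under relabeling of the nodes. On these events, the expected number of indices with $|w_j^{\mathsf T}e_1|<1/n$ is therefore at most $\epsilon n$. Apply Markov's inequality and let $\epsilon\to0$.

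(iii) By (i), $\|(z-A)^{-1}\|\le2n^{K+1}/\min_j|z-\lambda_j|$. Since $\|\Delta\|\le n\delta$, we have $\|(z-A)^{-1}\Delta\|\le1/2$ outside the disks. Thus no eigenvalue leaves its disk along the segment from $A$ to $A'$. Integrating the resolvent identity over $|z-\lambda_j|=\gamma/2$ bounds $P_j'-P_j$. ∎

In particular, the eigenvalues of every $A'\in A+\mathcal D$ satisfy (3), uniformly in $A'$, and are $\gamma/2$-separated.

### 2. Robust inputs are bounded near the spectrum

**Lemma 2.** *Let $\|A\|\le n$, $\delta\le1$, and let $n$ be large. Suppose that*
$$\mathbb P_\Delta\{\|x_T(A+\Delta,q)\|\le M\}\ge1/n. \tag{4}$$
*Then there are $A'\in A+\mathcal D$ and a compact set $\Sigma\subset[-\delta,\delta]$ of measure $|\Sigma|\ge\delta n^{-12}$ such that*
$$\|q(\zeta+t)\|\le Mn^{13}/\delta$$
*for every eigenvalue $\zeta$ of $A'$ and every $t\in\Sigma$.*

*Proof.* Put $\theta=\delta n^{-10}$. Let $t$ and the entries of an $n\times n$ matrix $Y$ be independent and uniform on $[-\theta,\theta]$. Set $S=I+Y$ and
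$$\Psi(A')=S^{-1}A'S+tI.$$
For fixed $(t,Y)$, the map $\Psi$ is affine and preserves volume. It moves each point of $A+\mathcal D$ by at most $\delta n^{-7}$ in operator norm. It therefore maps $A+(1-n^{-7})\mathcal D$ into $A+\mathcal D$. So $\Psi(A+\mathcal D)$ covers all but a fraction $n^{-5}$ of $A+\mathcal D$.

By (4), the event $\|x_T(\Psi(A'),q)\|\le M$ has probability at least $1/(2n)$ when $A'$ is uniform in $A+\mathcal D$. By Fubini's theorem, we can fix $A'$ so that it has probability at least $1/(2n)$ over $(t,Y)$. The set of $t$ for which it has probability at least $1/(4n)$ over $Y$ then has measure at least $\theta/(2n)$. Let $\Sigma$ be a compact subset of this set with measure at least $\delta n^{-12}$.

Fix $t\in\Sigma$ and a unit vector $w$ with $w^{\mathsf T}A'=\zeta w^{\mathsf T}$. Put $v=Bq(\zeta+t)$. By (2),
$$w^{\mathsf T}S\,x_T(\Psi(A'),q)=w^{\mathsf T}Sv.$$
Hence $|w^{\mathsf T}(I+Y)v|\le2M$ with probability at least $1/(4n)$.

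Choose $i,l$ with $|w_iv_l|\ge\|v\|/n$. Given the other entries of $Y$, this event confines $Y_{il}$ to an interval of length at most $4Mn/\|v\|$. Therefore $1/(4n)\le2Mn/(\theta\|v\|)$. Since $\|v\|=\|q(\zeta+t)\|$, the claim follows. ∎

### 3. Shielding of the interior of the spectrum

We build comparison functions from two ingredients. The first is
$$\psi(z)=\ln|z|-(\chi_h*\ln|\cdot|)(z)=-\int\ln^+\frac{|\zeta|}{|z|}\,\chi_h(\zeta)\,d^2\zeta.$$
It vanishes for $|z|\ge h$ and satisfies
$$-\ln^+\frac1{|z|}\le\psi(z)\le\min\Big\{0,\ \ln\frac{|z|}h+C\Big\},\qquad\nabla^2\psi=2\pi(\mathfrak d_0-\chi_h), \tag{5}$$
where $\mathfrak d_0$ is the unit mass at the origin.

The second uses the modified Bessel functions $I_0$ and $I_1$. Given $k,R>0$, put $\sigma=kRI_1(kR)$ and
$$\Phi(z)=\begin{cases}I_0(k|z|),&|z|\le R,\\ I_0(kR)+\sigma\ln(|z|/R),&|z|>R.\end{cases}$$
This function is $C^1$, and $\nabla^2\Phi=k^2\Phi\,1_{|z|<R}$. Since $I_1\le I_0$, we have $|\nabla\ln\Phi|\le k$. Thus, if $kh\to0$,
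$$\Phi(z')=(1+o(1))\Phi(z)\quad\text{uniformly for }|z-z'|\le2h. \tag{6}$$
We also use $I_0(x)\le e^x$, and $I_0(x)\sim I_1(x)\sim e^x/\sqrt{2\pi x}$ as $x\to\infty$.

In the next lemma, $b$ is a free parameter.

**Lemma 3.** *Let $b=o(n)$, $\kappa=\sqrt{2n/b}$ and $\kappa h\to0$. Fix $s\ge0$ and $\eta>0$ with $r:=1-s-3\eta>0$, and let $T\le ne^{(s+o(1))\kappa}$. Let the points $\zeta_j$ satisfy (3), and let $\Sigma\subset[-h,h]$ be compact with positive measure. Define*
$$\psi_j(z)=\frac1{|\Sigma|}\int_\Sigma\psi(z-\zeta_j-t)\,dt,$$
*and assume that*
$$\sum_{|\zeta_j|\le1}\psi_j\ge-(1+o(1))\,b\quad\text{on }\mathbb C. \tag{7}$$
*Then, for large $n$, every vector polynomial $q$ of degree less than $T$ with $\|q\|\le1$ on $E=\bigcup_{|\zeta_j|\le1}(\zeta_j+\Sigma)$ satisfies $\|q(z)\|\le e^b$ for $|z|\le r$.*

*Proof.* Take $R=1-\eta$ and $k=(1-\eta)\kappa$, and define
$$H=\Phi+\frac{1-\eta}b\sum_{|\zeta_j|\le1}\Phi(\zeta_j)\psi_j.$$
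The function $H$ is continuous. By (6) and (7), $0\le H\le\Phi$ for large $n$.

Off $E$, equations (3), (5) and (6) give
$$\nabla^2H=\big[(1-\eta)^2-(1-\eta)+o(1)\big]\kappa^2\Phi<0\quad\text{for }|z|<R.$$
For $|z|\ge R$, only nonpositive terms remain. Hence $H$ is superharmonic off $E$.

The function $\ln\|q\|-(T/\sigma)H$ is upper semicontinuous, subharmonic off $E$, and nonpositive on $E$. It tends to $-\infty$ at infinity because $\deg q<T$. By the maximum principle it is nonpositive everywhere.

For large $n$ we have $\sigma\ge e^{kR}$. Moreover,
$$k(R-r)=(1-\eta)(s+2\eta)\kappa\ge(s+\eta)\kappa.$$
Therefore, for $|z|\le r$,
$$\ln\|q(z)\|\le Te^{-k(R-r)}\le ne^{-\eta\kappa/2}=\tfrac12b\kappa^2e^{-\eta\kappa/2}\le b.\qquad∎$$

### 4. Lower bounds for directed networks

*Proof of Theorem 1(b) and (c).* We prove the statements with $7\eta$ in place of $\eta$. We may assume $1-s-7\eta>0$. Put $r=1-s-3\eta$.

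*Step 1: a bound on the input.* Suppose that $q$ satisfies (4). Take $\Sigma$ and the eigenvalues $\zeta_j$ from Lemma 2. By (5),
$$\psi_j\ge-\ln(2/|\Sigma|)-1\ge-\ln(1/\delta)-C\ln n. \tag{8}$$
At any point $z$, only $O(n^{2a})$ terms of the sum in (7) are nonzero. All but one of the $\zeta_j$ are at distance at least $\gamma/4$ from $z$, and each of these contributes at least $-C\ln n$. Hence (7) holds, uniformly in $q$. Lemmas 2 and 3 give
$$\|q(z)\|\le Me^{3b}\quad\text{for }|z|\le r. \tag{9}$$

*Step 2: confinement of the final state.* Call $A'\in A+\mathcal D$ *tame* if it is diagonalizable and its spectral projectors have norm at most $e^b$. By Lemma 1, every $A'\in A+\mathcal D$ is tame.

For tame $A'$, let $P$ be the sum of the projectors of the eigenvalues in $|z|\le r-\eta$. This matrix is real. Put $\ell=\lfloor\eta^2n/m\rfloor$ and
$$V(A')=\operatorname{Im}(I-P)+\sum_{k<\ell}\operatorname{Im}(PA'^kB).$$
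This subspace depends neither on the input nor on the target. By (3), its codimension is at least
$$\big((r-\eta)^2-\eta^2-o(1)\big)n\ge(1-s-5\eta)^2n.$$

By (9) and Cauchy's estimates,
$$\Big\|\sum_{k\ge\ell}q_kz^k\Big\|\le\eta^{-1}Me^{3b-\eta\ell}\quad\text{for }|z|\le r-\eta.$$
Insert this in (2) and use $b=o(n/m)$. For every $q$ satisfying (4) and every tame $A'$,
$$\operatorname{dist}\big(x_T(A',q),V(A')\big)\le n\eta^{-1}Me^{4b-\eta\ell}\le Me^{-2cn/m},\qquad c=\eta^3/3. \tag{10}$$

*Step 3: distance of the target.* By (A3), Fubini's theorem and Markov's inequality, with high probability
$$\operatorname{dist}(y_{\rm f},V(A'))\ge1-s-6\eta \tag{11}$$
for all tame $A'$ outside a set of $\mathbb P_\Delta$-probability $1/n$, and also for $A'=A$.

For (b), suppose that $e(u,\Delta)<1-s-7\eta$ with probability greater than $2/n$. Then (4) holds with $M=2$. By (10) and (11), $e(u,\Delta)\ge1-s-7\eta$ outside a set of probability $1/n$. This is a contradiction.

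For (c), suppose that $e(u,\Delta)\le e^{cn/m}$ with probability greater than $1/n$. Then (4) holds with $M=2e^{cn/m}$. Applying (10) and (11) to $A'=A$ gives $e(u,0)\ge1-s-7\eta$. ∎

### 5. Construction of robust inputs

*Proof of Theorem 1(a).* We prove the statement with $6\eta$ in place of $\eta$. If $s=0$, use the zero input. Otherwise assume $4\eta<s$, and note that $T\ge ne^{(s-o(1))\kappa}$.

*Step 1: the modes to be steered.* Let
$$J=\{j:\ |\lambda_j|\ge1-s+4\eta,\ \ |w_j^{\mathsf T}e_1|\ge1/n\}.$$
The corresponding eigenvalues are closed under conjugation, so $\sum_{j\in J}P_j$ is real. Let $V\subset\mathbb R^n$ be its range, and let $y$ be the orthogonal projection of $y_{\rm f}$ onto $V$. By (3), Lemma 1(ii) and (A3), with high probability
$$\|y-y_{\rm f}\|\le1-s+5\eta.$$
Put $c_j=w_j^{\mathsf T}y/w_j^{\mathsf T}e_1$ for $j\in J$, and $c_j=0$ otherwise. Then $|c_j|\le n$ and $\sum_jc_jP_je_1=y$.

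*Step 2: a subharmonic weight.* Take $R=1+\eta$ and $k=(1+\eta)\kappa$ in the definition of $\Phi$, and set
$$H(z)=\Phi(z)+\frac{1+\eta}b\sum_j\Phi(\lambda_j)\psi(z-\lambda_j).$$
By (R1), the sum is supported in $|z|<R$. In that disk, (3), (5) and (6) give
$$\nabla^2H\ge\big[(1+\eta)^2-(1+\eta)-o(1)\big]\kappa^2\Phi\ge0.$$
Hence $H$ is subharmonic on $\mathbb C$, and so is
$$W=\frac{T-2}\sigma H-3b.$$

If $|z-\lambda_j|\le2\rho$, then $\psi(z-\lambda_j)\le-(1-o(1))b$ by (5). Thus $H(z)\le0$, and
$$W\le-3b\quad\text{on }|z-\lambda_j|\le2\rho,\ \text{ for all }j. \tag{12}$$

If $\gamma/4\le|z-\lambda_j|\le\gamma/2$, then $\sum_l\psi(z-\lambda_l)\ge-Cn^{2a}\ln n=-o(b)$. Thus $H(z)\ge\Phi(\lambda_j)/2$. For $j\in J$, the Bessel asymptotics give
$$\Phi(\lambda_j)/\sigma\ge c\kappa^{-1}e^{-k(s-3\eta)}\ge c\kappa^{-1}e^{-(s-2\eta)\kappa}.$$
Consequently $(T-2)H(z)/\sigma\ge ne^{\eta\kappa}\ge3b$ for large $n$, and
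$$W\ge0\quad\text{on }\gamma/4\le|z-\lambda_j|\le\gamma/2,\ \text{ for }j\in J. \tag{13}$$

*Step 3: the input.* Fix a smooth function $\vartheta$ equal to $1$ on $|z|\le1/4$ and to $0$ on $|z|\ge1/2$. Put
$$f(z)=\sum_jc_j\vartheta\big((z-\lambda_j)/\gamma\big).$$
By (13), $\int|\bar\partial f|^2e^{-2W}\le Cn^3$. By (A1), there is $g$ with $\bar\partial g=\bar\partial f$ and
$$\int|g|^2e^{-2W}(1+|z|^2)^{-2}\le Cn^3. \tag{14}$$

The function $q=f-g$ is entire. For $|z|>2$ we have $f=0$, and $W-(T-2)\ln|z|$ is constant. Hence $\int_{|z|>2}|q|^2|z|^{-2T}<\infty$, so $q$ is a polynomial of degree less than $T$.

By (12) and (14),
$$\int_{|z-\lambda_j|\le2\rho}|q-c_j|^2\le Cn^3e^{-6b}.$$
Since $\rho\ge e^{-b}$, the mean value inequality gives $|q-c_j|\le e^{-b}$ on $|z-\lambda_j|\le\rho$. By Lemma 1, uniformly over $A'\in A+\mathcal D$,
$$q(A')e_1=\sum_jq(\lambda_j')P_j'e_1=y+O(n^Ce^{-b}).$$
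As $A'$ and $y$ are real, this remains true when the coefficients of $q$ are replaced by their real parts. The resulting input acts on node 1 and has error at most $1-s+6\eta$. ∎

### 6. Erdős–Rényi networks

*Proof of Theorem 2.* Choose $a>0$ with $\alpha+3a+2\beta<1$, and redefine $b=n^{\alpha+3a}$. Then $mb=o(n)$, $\kappa h\to0$ and $\ln T=o(\kappa)$.

We first show that, with high probability, the eigenvalues of every $A'\in A+\mathcal D$ satisfy (3). Write $A=X+\mu\mathbf 1\mathbf 1^{\mathsf T}$, where $X$ is centered and $\mu=O(n^{-1/2})$. By (R3), the resolvents of $X$ and $A$ have norm at most $n^K$ on $|z|\le3$, outside a set $Z$ of area at most $2n^{-21}$. Off $Z$, both
$$\frac{\det(z-A)}{\det(z-X)}=1-\mu\mathbf 1^{\mathsf T}(z-X)^{-1}\mathbf 1$$
and its reciprocal $1+\mu\mathbf 1^{\mathsf T}(z-A)^{-1}\mathbf 1$ have modulus at most $n^C$. Also, $\det(z-A')/\det(z-A)=1+o(1)$ there.

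Hence the function
$$U(z)=\ln|\det(z-A')|-\ln|\det(z-X)|$$
is $O(\ln n)$ off $Z$. Its $L^2$ norm on $|z|\le3$ is $O(n\ln n)$, so $\int_Z|U|=O(n^{-9})$. The sums in (3) for $A'$ and $X$ differ by
$$\frac1{2\pi}(\nabla^2\chi_h)*U=O(h^{-2}\ln n+h^{-4}n^{-9})=o(n),$$
as claimed.

We now repeat Section 4 with $s=0$. Condition (7) no longer needs eigenvalue separation. By (8), its left side is at least $-Cn^{2a+\alpha}\ge-b$. Thus (9) holds, and (10) and (11) follow for tame matrices as before. By (R5), the matrices that are not tame have $\mathbb P_\Delta$-probability $O(1/n)$. Adding them to the exceptional set in the argument for (b) completes the proof. ∎

### 7. Undirected networks

Let $\mu_{\rm arc}$ be the arcsine law on $[-1,1]$. The substitution $x=\cos\theta$ shows that $F(\tau)$ is the total mass of $(\mu_{\rm sc}-\tau\mu_{\rm arc})_+$. We prove the lower bound in Theorem 3 for symmetric errors and the upper bound for all errors. We work on the event in (R6).

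*Proof of the lower bound.* We may assume $\tau<2$. Let $\mathcal U$ be the set of inputs with $\|x_T(A+\Delta,q)\|\le2$ for all symmetric $\Delta\in\mathcal D$. It is convex and symmetric, and it contains every input with worst-case error at most $1$.

*Step 1: a bound near the spectrum.* Let $S$ be orthogonal with $\|S-I\|\le\delta/8$, and let $|t|\le\delta/2$. Then $S^{\mathsf T}(A+tI)S-A$ is a symmetric element of $\mathcal D$. As in Lemma 2, every $q\in\mathcal U$ satisfies
$$|w_j^{\mathsf T}SBq(\lambda_j+t)|\le2,$$
where $w_j$ is a real unit eigenvector. The vectors $S^{\mathsf T}w_j$ fill a spherical cap of radius $\delta/8$. Hence
$$\|q\|\le C/\delta\quad\text{on }E=\bigcup_j[\lambda_j-\delta/2,\lambda_j+\delta/2].$$
In particular, $\mathcal U$ is compact.

*Step 2: a bound in the plane.* We claim that the logarithmic capacity of $E$ tends to $1/2$. The upper bound holds because $E$ lies in an interval $E_n=[-1-o(1),1+o(1)]$.

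For the lower bound, let $f\ge0$ be continuous with $\int f\,d\mu_{\rm sc}=1$. For each regular $j$, spread the mass $f(\lambda_j)/n$ uniformly over the $j$th interval. These measures converge weakly to $f\mu_{\rm sc}$. Their logarithmic energies also converge, for the following reasons.

- The pairs $j=k$ contribute $O(\ln(1/\delta)/n)=o(1)$.
- The pairs with $0<|j-k|\le CL$ contribute $O(L\ln n/n)=o(1)$.
- The other pairs of intervals are at distance at least $c|j-k|/n$, which gives uniform integrability.

The energy of $f\mu_{\rm sc}$ can be made arbitrarily close to that of $\mu_{\rm arc}$, which is $\ln2$. This proves the claim.

The function $g_E-g_{E_n}$ is nonnegative and harmonic off $E_n$, including at infinity, where its value tends to zero. By Harnack's inequality it tends to zero uniformly outside any fixed ellipse around $[-1,1]$. Inside the ellipse, apply the maximum principle to $g_E$. Shrinking the ellipse shows that $g_E\le g+o(1)$ uniformly on $\mathbb C$, where
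$$g(z)=g_{[-1,1]}(z)=\ln2+\int\ln|z-x|\,d\mu_{\rm arc}(x).$$
By (A2),
$$\ln\|q\|\le Tg+o(n)\quad\text{on }\mathbb C,\ \text{ uniformly for }q\in\mathcal U. \tag{15}$$

*Step 3: counting dimensions.* Let $I=\{x:x^2\le1-\tau/2\}$, so that $F(\tau)=\mu_{\rm sc}(I)-\tau\mu_{\rm arc}(I)$. Fix a small $\eta>0$. Consider the zeros of the Chebyshev polynomial of degree $\lceil(1+\eta)T\rceil$ that lie within distance $\eta$ of $I$.

Let the linear map $\mathcal L$ record the values of $q$ at these zeros, together with the numbers $w_j^{\mathsf T}x_T(A,q)$ for $\lambda_j\notin I$. Its rank $D$ is at most $(1-F(\tau)+C\eta)n$.

Let $q\in\mathcal U\cap\ker\mathcal L$ and $x\in I$, and put $\omega(t)=\mu_{\rm arc}([x-t,x+t])$. The mean of $g$ on the circle $|z-x|=\eta$ is $\int_0^\eta\omega(t)\,dt/t$. For $t\le\eta$, each component $q^{(i)}$ has at least $(1+\eta)T\omega(t)-1$ zeros within distance $t$ of $x$. Jensen's formula and (15) give
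$$\ln|q^{(i)}(x)|\le T\int_0^\eta\frac{\omega(t)}t\,dt-\int_{1/T}^\eta\frac{(1+\eta)T\omega(t)-1}t\,dt+o(n)\le-\frac2\pi\eta^2T+o(n).$$
By (2), $\|x_T(A,q)\|\le e^{-cn}$.

Choose $q_1,\dots,q_D\in\mathcal U$ whose images under $\mathcal L$ span a parallelepiped of maximal volume. By Cramer's rule, every $q\in\mathcal U$ satisfies $\mathcal Lq=\sum_ic_i\mathcal Lq_i$ with $|c_i|\le1$. Then
$$\frac1{D+1}\Big(q-\sum_ic_iq_i\Big)\in\mathcal U\cap\ker\mathcal L.$$
So $x_T(A,q)$ lies within $(D+1)e^{-cn}$ of the span of the vectors $x_T(A,q_i)$, which does not depend on $y_{\rm f}$. By (A3), $\mathcal E^2\ge F(\tau)-C\eta$ with high probability. ∎

*Proof of the upper bound.* Fix $\eta>0$ and put $R=1+\eta$. Let $x_l$ be the zeros of the polynomial $\Pi(x)=\cos(T\arccos(x/R))$, and let
$$\varphi_l(x)=\frac{\Pi(x)}{\Pi'(x_l)(x-x_l)}.$$
Discrete orthogonality of the Chebyshev polynomials gives $\sum_l\varphi_l^2\le2$ on $[-R,R]$. In $[-1,1]$, the zeros have spacing of order $1/n$, and $|\Pi'(x_l)|\le Cn$.

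*Step 1: assigning modes to control nodes.* Cut $[-1,1]$ into intervals of length of order $L/n$. In each interval, match as many quantiles $\bar\lambda_j$ as possible to distinct pairs $(l(j),i(j))$, where $x_{l(j)}$ lies in that interval and $1\le i(j)\le m$. Let $J$ be the set of matched regular indices. Then
$$\frac{|J|}n\to\int_{-1}^1\min\Big\{\frac2\pi\sqrt{1-x^2},\ \frac\tau{\pi\sqrt{R^2-x^2}}\Big\}\,dx. \tag{16}$$
This limit tends to $1-F(\tau)$ as $\eta\to0$.

The average of $\ln|\Pi(\lambda_j+t)|$ over $t\in[0,1/n]$ is at least $-C$. We may therefore fix such a $t$ so that the points $z_j=\lambda_j+t$ satisfy $\sum_{j\in J}\ln|\Pi(z_j)|\ge-Cn$. Write $\xi_j=x_{l(j)}$ and $d_j=z_j-\xi_j$, so that $|d_j|\le CL/n$.

*Step 2: a determinant bound.* Let $J_i=\{j\in J:i(j)=i\}$ and $N_i=[\varphi_{l(k)}(z_j)]_{j,k\in J_i}$. Cauchy's determinant formula gives
$$|\det N_i|=\prod_j\frac{|\Pi(z_j)|}{|\Pi'(\xi_j)d_j|}\ \prod_{j<k}|r_{jk}|,$$
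where
$$r_{jk}=\frac{(z_j-z_k)(\xi_j-\xi_k)}{(z_j-\xi_k)(\xi_j-z_k)}=1+\frac{d_jd_k}{(z_j-\xi_k)(\xi_j-z_k)}.$$
The first product is at least $(CL)^{-n}$. Let $C_0$ be a large constant. If $|l(j)-l(k)|>C_0L$, the second expression for $r_{jk}$ gives
$$\ln|r_{jk}|\ge-CL^2/|l(j)-l(k)|^2.$$
For each $j$ there are $O(L)$ other indices $k$. For these, regularity gives $|r_{jk}|\ge c/(L^2\ln n)$. Therefore
$$\sum_i\ln|\det N_i|\ge-CnL\ln\ln n=-o(n\ln n). \tag{17}$$

*Step 3: combining the control nodes.* By orthogonal invariance, the $n\times m$ matrix with rows $w_j^{\mathsf T}B$ can be taken to be a uniform orthonormal frame, independent of the eigenvalues. It can thus be realized as $\Gamma Q^{-1}$, where $\Gamma$ is a standard Gaussian matrix independent of the eigenvalues and $Q=(\Gamma^{\mathsf T}\Gamma)^{1/2}$. With high probability, $\|Q\|\le2\sqrt n$.

For the input
$$q(z)=Q\sum_{l,i}v_{li}\,\varphi_l(z+t)\,e_i,$$
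the coordinates of $x_T(A,q)$ in the eigenbasis are $Mv$, where $M_{j,(l,i)}=\Gamma_{ji}\varphi_l(z_j)$. Let $M_J$ be the square submatrix formed by the rows in $J$ and their matched columns.

The determinant of $M_J$ is linear in each row of $\Gamma$ indexed by $J$. It equals $\pm\prod_i\det N_i$ when row $j$ is $e_{i(j)}^{\mathsf T}$ for every $j\in J$. A linear form in independent standard Gaussians $g_i$ satisfies
$$\mathbb E\ln\Big|\sum_i\alpha_ig_i\Big|\ge\ln\max_i|\alpha_i|-1.$$
Apply this one row at a time, conditionally on the eigenvalues. With (17), it gives $\mathbb E\ln|\det M_J|\ge-o(n\ln n)$.

Also, $\mathbb E\|M_J\|_F^2\le2mn$. The singular values $\sigma_k$ of $M_J$ therefore satisfy $\mathbb E\sum_k\ln^+(1/\sigma_k)=o(n\ln n)$. By Markov's inequality, with high probability $M_J$ has at least $|J|-o(n)$ singular values above $n^{-1/4}$. The same then holds for $M$.

*Step 4: robustness.* Let $V\subset\mathbb R^n$ be the span of the states given by the corresponding left singular vectors of $M$. It is independent of $y_{\rm f}$. The model reaches the projection of $y_{\rm f}$ onto $V$ exactly, with $\|v\|\le n^{1/4}$. This input satisfies $\|q\|\le Cn^{3/4}$ on $[-R-t,R-t]$.

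By (A2), the same bound holds, with a larger constant, on the curve at distance $1/n$ from $[-1-\eta/2,1+\eta/2]$. This curve encloses the spectra of $A$ and $A+\Delta$, and both resolvents have norm at most $2n$ on it. Cauchy's formula and the resolvent identity give
$$\|x_T(A+\Delta,q)-x_T(A,q)\|\le Cn^{3/4}\cdot n^2\cdot n\delta\to0$$
uniformly over $\Delta\in\mathcal D$. Thus $\mathcal E\le\operatorname{dist}(y_{\rm f},V)+o(1)$. Apply (A3) and (16), and let $\eta\to0$. ∎

## References

1. Baggio, G., Bassett, D. S. & Pasqualetti, F. Data-driven control of complex networks. *Nat. Commun.* **12**, 1429 (2021). arXiv:2003.12189.
2. Liu, Y.-Y., Slotine, J.-J. & Barabási, A.-L. Controllability of complex networks. *Nature* **473**, 167–173 (2011).
3. Pasqualetti, F., Zampieri, S. & Bullo, F. Controllability metrics, limitations and algorithms for complex networks. *IEEE Trans. Control Netw. Syst.* **1**, 40–52 (2014).
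4. Sun, J. & Motter, A. E. Controllability transition and nonlocality in network control. *Phys. Rev. Lett.* **110**, 208701 (2013).
5. Klickstein, I. & Sorrentino, F. Controlling network ensembles. *Nat. Commun.* **12** (2021). arXiv:2005.11675.
6. Helmke, U. & Schönlein, M. Uniform ensemble controllability for one-parameter families of time-invariant linear systems. *Syst. Control Lett.* **71** (2014).
7. Schönlein, M. Polynomial methods to construct inputs for uniformly ensemble reachable linear systems. *Math. Control Signals Syst.* **36** (2024).
8. Chen, X. Controllability issues of linear ensemble systems over multidimensional parameterization spaces. *SIAM J. Control Optim.* **61** (2023).
9. Rauch, J. & Taylor, M. Potential and scattering theory on wildly perturbed domains. *J. Funct. Anal.* **18** (1975).
10. Cioranescu, D. & Murat, F. A strange term coming from nowhere. In *Topics in the Mathematical Modelling of Composite Materials* (Birkhäuser, 1997).
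11. Chapman, S. J., Hewett, D. P. & Trefethen, L. N. Mathematics of the Faraday cage. *SIAM Rev.* **57** (2015).
12. Berndtsson, B. & Ortega Cerdà, J. On interpolation and sampling in Hilbert spaces of analytic functions. *J. Reine Angew. Math.* **464** (1995).
13. Greenbaum, A. Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences. *Linear Algebra Appl.* **113** (1989).
14. Musco, C., Musco, C. & Sidford, A. Stability of the Lanczos method for matrix function approximation. In *Proc. SODA* (2018).
15. Landau, H. J. Necessary density conditions for sampling and interpolation of certain entire functions. *Acta Math.* **117** (1967).
16. Alt, J., Erdős, L. & Krüger, T. Spectral radius of random matrices with independent entries. *Probab. Math. Phys.* **2** (2021). arXiv:1907.13631.
17. Luh, K. & O'Rourke, S. Eigenvectors and controllability of non-Hermitian random matrices and directed graphs. *Electron. J. Probab.* **26** (2021). arXiv:2004.10543.
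18. Tao, T. & Vu, V. Random matrices: the circular law. *Commun. Contemp. Math.* **10** (2008).
19. Rudelson, M. & Vershynin, R. No-gaps delocalization for general random matrices. *Geom. Funct. Anal.* **26** (2016).
20. Banks, J., Garza-Vargas, J., Kulkarni, A. & Srivastava, N. Overlaps, eigenvalue gaps, and pseudospectrum under real Ginibre and absolutely continuous perturbations. arXiv:2005.08930 (2020).
21. O'Rourke, S. Gaussian fluctuations of eigenvalues in Wigner random matrices. *J. Stat. Phys.* **138** (2010).
22. Nguyen, H., Tao, T. & Vu, V. Random matrices: tail bounds for gaps between eigenvalues. *Probab. Theory Relat. Fields* **167** (2017).
23. Hörmander, L. *An Introduction to Complex Analysis in Several Variables*, 3rd edn (North-Holland, 1990).
24. Ransford, T. *Potential Theory in the Complex Plane* (Cambridge University Press, 1995).
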